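# From Deep to Flat at the Optimal Cost: Kreĭn-Space Forms of Deep Networks and Operator Lipschitz Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shilton, Gupta, Rana and Venkatesh showed that a deep network with entire activations is an indefinite kernel machine. Their kernel depends on the architecture, and its size can be a tower of exponentials in the depth. We determine how large a kernel machine must be to reproduce networks of unit path norm to accuracy $\epsilon$. On the Euclidean ball, one fixed kernel and a weight norm of $e^{2/\epsilon}$ suffice for tanh networks of every depth, width and input dimension. On the cube $[-1,1]^D$, for every non-affine Lipschitz activation and every fixed depth $d$, the optimal size over all Kreĭn kernels is $D^{\Theta(\Lambda(\epsilon)^{d-1}/\epsilon)}$, where $\Lambda(\epsilon)$ is the operator Lipschitz constant of the activation at resolution $\epsilon$. For the ReLU, $\Lambda(\epsilon)\asymp\log\log(1/\epsilon)$, so each layer strictly increases the cost. With unlimited depth the exponent on the cube is $O(1/\epsilon)$ exactly when the Lipschitz and operator Lipschitz constants agree, and is otherwise at least $\epsilon^{-1-c}$.

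## 1 Introduction

A kernel machine is linear in its weights and can be trained by convex optimisation. A deep network has neither property. It is therefore natural to ask whether a family of deep networks can be replaced by a *flat* machine, consisting of one fixed feature map and a learned linear projection, and what the replacement costs.

Shilton et al. (2020) answered the first question for entire activations $\sigma_q(\xi)=\sum_i a_{[q]i}\xi^i$. Expanding layer by layer, they obtained an exact representation in a reproducing kernel Kreĭn space. The squared length of their feature vector is
$$\bar K_{\rm NN}(x,x)=\bar\sigma_{d-1}\big(H_{d-2}\,\bar\sigma_{d-2}(\cdots H_0\,\bar\sigma_0(\|x\|_2^2))\big),\qquad \bar\sigma_q(\xi)=\sum_i|a_{[q]i}|\xi^i,$$
where $H_q$ are the widths. For the erf activation this is a tower of $d$ exponentials. Activations such as tanh and the ReLU are reached only by a limiting argument, with no control of the norm.

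In this paper we allow a uniform error $\epsilon$ and prove matching upper and lower bounds on the cost. In place of a Taylor series we push a single commutator through the network. Each activation enlarges this commutator by at most its *operator Lipschitz constant*, that is, its Lipschitz constant as a function of Hermitian matrices. For tanh, erf and the logistic function this equals the ordinary Lipschitz constant. The result is a flat form whose kernel is independent of the architecture and whose norm depends only on the path norm and the accuracy (Theorem 3).

Our main result, Theorem 6, shows that the matrix constant is the true price of a layer. For inputs in a cube, wide averaging layers can imitate the action of an activation on matrices, and no Kreĭn kernel can then do better than our bound. This gives a strict depth hierarchy for the ReLU and a dichotomy for unlimited depth (Theorem 7). We finish with consequences for learning and for the number of features in a flat form.

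### 1.1 Notation

For matrices, $\|\cdot\|$ is the operator norm and $[X,A]=XA-AX$. Functions act on Hermitian matrices through their eigenvalues. The positive constants $c,C$ may change from line to line, and depend only on their subscripts. We write $\asymp$ for equality up to such constants.

The input domain $\mathbb X\subset\mathbb R^D$ is either the *ball* $\{\|x\|_2\le1\}$ or the *cube* $[-1,1]^D$. We put $|w|_{\mathbb X}=\sup_{x\in\mathbb X}\langle w,x\rangle$, which is $\|w\|_2$ or $\|w\|_1$ respectively. For a function on $\mathbb X$, $\|f\|_\infty$ is its supremum norm.

## 2 Related Work

The kernel we use is that of Shalev-Shwartz et al. (2011). Zhang et al. (2016) iterated it to represent $\ell_1$-regularised networks with analytic activations, obtaining norm bounds that compose once per layer. Goel et al. (2017) approximated a ReLU neuron with norm $2^{O(1/\epsilon)}$. For $d$ ReLU layers their exponent has order $\epsilon^{-d}$. Chandrasekaran et al. (2025) treat Lipschitz activations with exponent $\tilde O(2^dH_0^{3/2}/\epsilon)$, which depends on both width and depth. Exponential lower bounds for kernels against a single neuron appear in Daniely et al. (2014) and Kamath et al. (2020). Exact representations in Banach spaces (Shilton et al., 2024) answer a different question from the Hilbert and Kreĭn representations studied here.

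The closest methods come from quantum query complexity. Sun et al. (2026) estimate nested expectations of constant depth with $\tilde O(1/\epsilon)$ queries. Through the polynomial method, this points to approximating degree $\tilde O(1/\epsilon)$ at fixed depth. Our seminorm $\|\cdot\|_*$ is a real-valued version of the adversary bound of Høyer et al. (2007), and filtration by degree was used to relate polynomials to adversaries by Belovs (2024).

We also use the derivation of commutator bounds from interpolation (Rochberg and Weiss, 1983), symmetrisation (Minsky and Papert, 1969) and pattern matrices (Sherstov, 2011). The iterated logarithm for the matrix absolute value is due to Aleksandrov and Peller (2011), who sharpened Kato (1973). To our knowledge, the depth-free bound under the path norm, the lower bounds that grow with depth, and the characterisation by operator Lipschitz constants are new.

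## 3 Preliminaries I: Deep Networks and Flat Forms

A network with $d$ non-linear layers computes
$$f(x)=u^{\rm T}\sigma_{d-1}\big(b_{d-1}+W_{[d-1]}\,\sigma_{d-2}(\cdots\sigma_0(b_0+W_{[0]}x))\big).\tag{1}$$
Widths and biases are unrestricted. Its *path norm* (Neyshabur et al., 2015) is
$${\rm path}(f)=|u|^{\rm T}|W_{[d-1]}|\cdots|W_{[1]}|\,r,\qquad r_i=|W_{[0]i,:}|_{\mathbb X},$$
with entrywise absolute values. On the ball, ${\rm path}(f)\le\|u\|_2\prod_q\|W_{[q]}\|_F$, and the gap can be exponential in $d$. The networks of Shilton et al. have $u=1$ and $\frac1d\sum_q\|W_{[q]}\|_F^2\le R_{\rm NN}$, so their path norm is at most $R_{\rm NN}^{d/2}$.

When discussing a class of networks we fix one non-affine activation $\sigma$, scaled to have Lipschitz constant exactly $1$. Its rescalings form the set
$$\mathcal S=\Big\{\xi\mapsto\frac{\sigma(a\xi+b)-\sigma(b)}a:\ a\ne0,\ b\in\mathbb R\Big\}.$$
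Define
$$\mathcal F_0=\{\langle w,\cdot\rangle:|w|_{\mathbb X}\le1\},\qquad \mathcal F_{d+1}={\rm absconv}\{\tau\circ g:\tau\in\mathcal S,\ g\in\mathcal F_d\},\qquad \mathcal F_\infty=\bigcup_d\mathcal F_d .$$
Dividing each neuron by the path norm of its input shows that $\mathcal F_d$ consists of the functions $f-f(0)$, with $f$ as in (1) and ${\rm path}(f)\le1$. All are bounded by $1$.

As in Shilton et al., a metric $\mathbf g$ defines the indefinite product $[v,v']_{\mathbf g}=\sum_ig_iv_iv'_i$ and the associated norm $\|v\|_{|\mathbf g|}^2=\sum_i|g_i|v_i^2$. An *$\epsilon$-flat form* of a class $\mathcal F$ consists of a metric, a feature map $\varphi$ and weights $v_f$ such that
$$|f(x)-[v_f,\varphi(x)]_{\mathbf g}|\le\epsilon\qquad(f\in\mathcal F,\ x\in\mathbb X).$$
Its *cost* is $\sup_f\|v_f\|_{|\mathbf g|}\cdot\sup_x\|\varphi(x)\|_{|\mathbf g|}$. This is the factor multiplying $N^{-1/2}$ in the usual Rademacher bound for $N$ samples. The indefinite square $[v,v]_{\mathbf g}$ cannot play this role, since its sublevel sets are unbounded when $\mathbf g$ takes both signs.

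We write $\Gamma(\mathcal F,\epsilon)$ for the infimum of the cost over all $\epsilon$-flat forms. The signs of $\mathbf g$ can be absorbed into $v_f$ without changing the cost, so lower bounds need only be proved for Hilbert feature spaces.

## 4 Preliminaries II: Operator Lipschitz Functions

For an interval $I$, let $\|\tau\|_{{\rm OL}(I)}$ be the least $\kappa\in[0,\infty]$ such that
$$\|[X,\tau(A)]\|\le\kappa\,\|[X,A]\|$$
for all square matrices $X$ and Hermitian $A$ with spectrum in $I$, of any size. We omit $I$ when $I=\mathbb R$. This number is also the Lipschitz constant of $A\mapsto\tau(A)$ (Aleksandrov and Peller, 2016). Matrices of size two show that it is at least the ordinary Lipschitz constant. Two standard examples are relevant.

1. If $\sigma$ is entire, then $\|\sigma\|_{{\rm OL}([-m,m])}\le\bar\sigma'(m)$, because $\|[X,A^i]\|\le im^{i-1}\|[X,A]\|$. The right side is the constant $\bar L_q$ of Shilton et al.
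2. If $\sigma'(\xi)=\int e^{i\omega\xi}d\nu(\omega)$ for a probability measure $\nu$, then $\|\sigma\|_{\rm OL}=1$, because $\|[X,e^{i\omega A}]\|\le|\omega|\,\|[X,A]\|$. This covers tanh, arctan and sine, and erf and the logistic function scaled to slope $1$.

The ReLU has infinite operator Lipschitz constant, so we need a version at finite resolution. Fix a smooth, even probability density $\theta$ supported in $[-1,1]$. Put $\theta_\delta=\delta^{-1}\theta(\cdot/\delta)$, $\tau_\delta=\tau*\theta_\delta$ and
$$\Lambda(\delta)=\sup_{\tau\in\mathcal S}\|\tau_\delta\|_{{\rm OL}([-1,1])},\qquad0<\delta\le1.$$

**Lemma 1.**

(a) *$1\le\Lambda(\delta)\le\min\{\|\sigma\|_{\rm OL},C\delta^{-2}\}$, and $\Lambda(\delta)\to\|\sigma\|_{\rm OL}$ as $\delta\to0$.*

(b) *$\Lambda(\delta\delta')\le C(\Lambda(\delta)+\Lambda(\delta'))$.*

(c) *For the ReLU, $\Lambda(\delta)\asymp\log\log(1/\delta)$ when $\delta\le1/16$.*

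Proofs not given in the body are in the supplementary material.

## 5 Flat Representation for Deep Networks

Given points $x_1,\dots,x_N\in\mathbb X$, let $M_f={\rm diag}(f(x_1),\dots,f(x_N))$. Define $\|f\|_*$ as the least $\kappa$ such that
$$\|[X,M_f]\|\le\kappa\sup_{g\in\mathcal F_0}\|[X,M_g]\|$$
for every finite list of points and every matrix $X$. This seminorm vanishes on constants. Lists of two points show that if $\|f\|_*$ is finite, then $f$ is continuous and $\|f-f(0)\|_\infty\le\|f\|_*$.

**Lemma 2 (push-forward of commutators).**

(a) *If $f$ takes values in $I$, then $\|\tau\circ f\|_*\le\|\tau\|_{{\rm OL}(I)}\|f\|_*$.*

(b) *If the pre-activations of layer $q$ in (1) lie in $I_q$, then $\|f\|_*\le{\rm path}(f)\prod_q\|\sigma_q\|_{{\rm OL}(I_q)}$.*

(c) *Every $f\in\mathcal F_d$ is uniformly within $2d\delta$ of some $\tilde f$ with $\tilde f(0)=0$, $\|\tilde f\|_\infty\le1$ and $\|\tilde f\|_*\le\Lambda(\delta)^d$.*

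*Proof.* Part (a) holds because $M_{\tau\circ f}=\tau(M_f)$. Part (b) follows by induction and the triangle inequality. For (c), replace each $\tau$ in the construction of $f$ by $\tau_\delta-\tau_\delta(0)$. This function is $1$-Lipschitz, vanishes at $0$ and is within $2\delta$ of $\tau$. All values therefore stay in $[-1,1]$, and each layer adds at most $2\delta$ to the error. ∎

The induction in (b) does not need a layered architecture, and applies equally with skip connections.

### 5.1 Regularisation Properties

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=1/(2-\langle x,x'\rangle)$ on the ball. Note that $K(x,x)\le1$.

**Theorem 3.** *Let $\mathbb X$ be the ball, $f(0)=0$ and $\|f\|_*<\infty$.*

(a) *Let $\mu$ be a finitely supported probability measure, and let $(\lambda_i,e_i)$ be an orthonormal eigensystem of the integral operator of $K$ on $L^2(\mu)$. Then*
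$$\sum_i\log^2(1/\lambda_i)\,\langle f,e_i\rangle_{L^2(\mu)}^2\le16\|f\|_*^2.$$

(b) *For every $t>0$ there is $p\in\mathcal H$ with*
$$\|p\|_{\mathcal H}\le e^t\|f\|_\infty,\qquad\|f-p\|_\infty\le2\|f\|_*/t.$$

Part (a) gives an exact flat form on any dataset. The features $e_i/(1+\log(1/\lambda_i))$ do not depend on the network, and the weight norm is at most $5\|f\|_*$. Part (b) gives a single approximant on the whole ball. By Lemma 2, both apply to every network of Shilton et al. after subtracting $f(0)$.

**Corollary 4.** *On the ball, for $0<\epsilon\le1$, we have $\log\Gamma(\mathcal F_d,\epsilon)\le4\Lambda(\epsilon/4d)^d/\epsilon$. If $\|\sigma\|_{\rm OL}=1$, then*
$$\log\Gamma(\mathcal F_\infty,\epsilon)\le2/\epsilon .$$
*Conversely, for every $\sigma$, $\log\Gamma(\mathcal F_1,\epsilon)\ge c_\sigma/\epsilon$ when $\epsilon\le c_\sigma$ and $D\ge\epsilon^{-2}$.*

Thus tanh networks of all depths together cost no more than a single layer, up to a constant in the exponent. The lower bound also shows that an error must be allowed: no exact flat form of $\mathcal F_1$ has cost bounded independently of $D$.

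### 5.2 The Cost of Depth

The same method controls the degree of a polynomial flat form. It also shows that the last activation needs only to be Lipschitz.

**Theorem 5.** *Let $\mathbb X$ be either domain, and let $\|g\|_*\le\kappa$.*

(a) *For every $n\ge0$, some polynomial of degree at most $n$ is uniformly within $\kappa/(n+1)$ of $g$.*

(b) *Suppose also that $\kappa\ge1$, $\|g\|_\infty\le1$ and $0<\epsilon\le1$. For every $1$-Lipschitz $\tau$, some polynomial of degree at most $C\kappa/\epsilon$ is uniformly within $\epsilon$ of $\tau\circ g$.*

Our main theorem says that the resulting flat form is optimal among all Kreĭn kernels.

**Theorem 6.** *Let $\mathbb X$ be the cube, let $\sigma$ be any non-affine activation with Lipschitz constant $1$, and let $d\ge1$. If $\epsilon\le c_{\sigma,d}$ and $D\ge(2d/\epsilon)^{12d}$, then*
$$c_{\sigma,d}\,\frac{\Lambda(\epsilon)^{d-1}}{\epsilon}\ \le\ \frac{\log\Gamma(\mathcal F_d,\epsilon)}{\log D}\ \le\ C_d\,\frac{\Lambda(\epsilon)^{d-1}}{\epsilon}.$$
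*The upper bound holds for all $D\ge2$ and is attained by the kernel $1/(2-\langle x,x'\rangle/D)$. In particular, for the ReLU,*
$$\log\Gamma(\mathcal F_d,\epsilon)\asymp_d\frac{(\log\log(1/\epsilon))^{d-1}}{\epsilon}\,\log D .$$

By Lemma 1(a), for any $d\ge2$ the one-layer rate $1/\epsilon$ persists if and only if $\sigma$ is operator Lipschitz. The next result identifies the growth with depth.

**Theorem 7.** *Let $\mathbb X$ be the cube. The following hold for all sufficiently small $\epsilon$ and then all sufficiently large $D$.*

(a) *If $\|\sigma\|_{\rm OL}<\infty$, then $\log\Gamma(\mathcal F_d,\epsilon)\asymp_\sigma\|\sigma\|_{\rm OL}^{d-1}\epsilon^{-1}\log D$. The thresholds for $\epsilon$ and $D$ depend on $d$, but the implied constants do not.*

(b) *If $\|\sigma\|_{\rm OL}=1$, then $\log\Gamma(\mathcal F_\infty,\epsilon)\asymp_\sigma\epsilon^{-1}\log D$.*

(c) *If $\|\sigma\|_{\rm OL}>1$, then $\log\Gamma(\mathcal F_\infty,\epsilon)\ge\epsilon^{-1-c_\sigma}\log D$. Depth $O_\sigma(\log(1/\epsilon))$ suffices for this bound.*

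The lower bounds rest on the following observation. Draw the inputs of a wide layer independently from the spectral measure of $A+sV$ with respect to a unit vector $\psi$. The expectation of a polynomial in these inputs is a polynomial in $s$ of no larger degree. Meanwhile, the average output of the layer concentrates at $\langle\psi,\tau(A+sV)\psi\rangle$, whose slope in $s$ can approach the operator Lipschitz constant. The construction can be repeated at every layer.

## 6 Capacity and Sparsity

### 6.1 Rademacher Complexity Analysis

The ball of radius $e^{2/\epsilon}$ in $\mathcal H$ has Rademacher complexity at most $e^{2/\epsilon}/\sqrt N$ (Bartlett and Mendelson, 2002). For a convex $1$-Lipschitz loss, empirical risk minimisation over it is a convex problem in $N$ variables.

By Theorem 3, symmetrisation and contraction, the expected risk of the solution exceeds that of any $f$ with $f(0)=0$ and $\|f\|_*\le1$ by at most
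$$\epsilon+2e^{2/\epsilon}/\sqrt N .$$
This holds for every input distribution on the ball. One convex problem therefore competes with tanh networks of unit path norm and every architecture.

The benefit is computational. For sample complexity alone, direct arguments give much smaller bounds (Golowich et al., 2018; Shamir, 2026).

### 6.2 Sparsity Analysis

Theorem 6 also determines how many features a flat form needs, with no restriction on the size of its weights.

**Corollary 8.** *Under the hypotheses of Theorem 6, the least number $M$ of features in an $\epsilon$-flat form of $\mathcal F_d$ satisfies $\log M\asymp_{\sigma,d}\Lambda(\epsilon)^{d-1}\epsilon^{-1}\log D$.*

*Proof.* The upper bound in Theorem 6 uses polynomials of degree $n\le C_d\Lambda(\epsilon)^{d-1}/\epsilon$, and hence at most $(D+1)^n$ monomials.

Conversely, the approximants in a form with $M$ features are bounded by $2$ and span a space of dimension at most $M$. Choose an Auerbach basis of this space in the supremum norm. Its elements are bounded by $1$, and the coefficients of each approximant by $2$. Hence $\Gamma(\mathcal F_d,\epsilon)\le2M$. ∎

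## 7 Conclusions

We have extended flat representations from entire to Lipschitz activations, with a kernel independent of the architecture. On the cube we found the order of the logarithm of their cost for every activation and every fixed depth. On the ball we found it for all depths at once when $\|\sigma\|_{\rm OL}=1$. We do not claim that the factors $\Lambda$ are necessary on the ball, and we have not determined the best exponent in Theorem 7(c).

# Supplementary: Details of Proofs

## S1 Operator Lipschitz Functions

Take $\tau\in\mathcal S$, Hermitian matrices with $\|A\|\le1=\|V\|$, and a unit vector $\psi$. Put
$$h(t)=\langle\psi,\tau_\delta(A+tV)\psi\rangle,\qquad|t|\le1.$$
We use two facts.

**(F1)** *$|h'|$ and $|h''|$ are at most $C\delta^{-2}$.*

Multiply $\tau_\delta$ by a fixed smooth cutoff equal to $1$ on $[-3,3]$, and call the product $u$. Its derivatives of order at most three are bounded by $C\delta^{-2}$. Cauchy–Schwarz and Plancherel give $\int(1+\omega^2)|\hat u(\omega)|d\omega\le C\delta^{-2}$. By Duhamel's formula, the $j$th derivative of $e^{i\omega(A+tV)}$ in $t$ has norm at most $|\omega|^j$. Fourier inversion gives the claim.

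**(F2)** *If $\lambda<\|\tau_\delta\|_{{\rm OL}([-1,1])}$, then $A,V,\psi$ can be chosen with $h'(0)>\lambda$.*

Choose $X$ and a Hermitian contraction $A_0$ such that $Y=[X,A_0]$ has norm $1$ and $Y'=[X,\tau_\delta(A_0)]$ has norm greater than $\lambda$. Set
$$A=A_0\oplus A_0,\qquad V=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.$$
In an eigenbasis of $A$, the derivative of $\tau_\delta(A+tV)$ at $0$ is the entrywise product of $V$ with the divided differences of $\tau_\delta$ (the Daleckii–Kreĭn formula). It is therefore the matrix $V$ with $Y$ replaced by $Y'$. Its largest eigenvalue is $\|Y'\|$, and we let $\psi$ be a corresponding eigenvector.

**Proof of Lemma 1(a).** Facts (F1) and (F2) give $\Lambda(\delta)\le C\delta^{-2}$. Rescaling, translating and averaging do not increase $\|\cdot\|_{\rm OL}$, so $\Lambda(\delta)\le\|\sigma\|_{\rm OL}$.

There are points $b$ of differentiability with $|\sigma'(b)|$ arbitrarily close to $1$. As $a\to0$, the rescalings at $b$ converge locally uniformly to $\sigma'(b)\xi$. Hence $\Lambda(\delta)\ge1$.

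Finally, any fixed Hermitian matrix can be rescaled to a contraction, and $\tau_\delta\to\tau$ uniformly. Hence $\liminf_{\delta\to0}\Lambda(\delta)\ge\|\sigma\|_{\rm OL}$. ∎

**Proof of Lemma 1(b).** Let $w=\tau_{\delta\delta'}-\tau_\delta$, so $|w|\le2\delta$. Rescaling an interval $I$ of length $2\delta$ to $[-1,1]$ gives
$$\|w\|_{{\rm OL}(I)}\le\Lambda(\delta')+\Lambda(1)\le C\Lambda(\delta').$$
It suffices to prove a bound of the same form on $\mathbb R$.

Suppose $\|[X,A]\|\le1$. Let $P_j$ be the spectral projection of $A$ for $[j\delta,(j+1)\delta)$, and put $X_m=\sum_jP_jXP_{j+m}$. A matrix supported on one block diagonal has norm equal to that of its largest block. For $|m|\le1$, each block involves only eigenvalues in an interval of length $2\delta$. Therefore
$$\|[X_m,A]\|\le1,\qquad\|[X_m,w(A)]\|\le C\Lambda(\delta').$$

The remainder $Y=X-X_{-1}-X_0-X_1$ satisfies $\|[Y,A]\|\le4$, and only joins eigenvalues more than $\delta$ apart. As in Bhatia et al. (1983), take an integrable $k$ with $\int k(t)e^{it\xi}dt=1/\xi$ for $|\xi|\ge1$. Comparing entries gives
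$$Y=\delta^{-1}\int k(t)\,e^{-itA/\delta}[Y,A]\,e^{itA/\delta}\,dt .$$
Thus $\|Y\|\le C/\delta$, and $\|[Y,w(A)]\|\le4\delta\|Y\|\le C$. Summing the four parts completes the proof. ∎

**Proof of Lemma 1(c).** Aleksandrov and Peller (2011) prove that, for bounded operators $S\ne T$,
$$\big\||S|-|T|\big\|\le C\|S-T\|\log\Big(2+\log\frac{\|S\|+\|T\|}{\|S-T\|}\Big).$$
Each $\tau\in\mathcal S$ has the form $\frac12\xi\pm\frac12|\xi-\xi_0|$ plus a constant, and is affine on $[-3,3]$ unless $|\xi_0|\le3$. Apply the inequality and average over the shifts defining $\tau_\delta$. This gives $|h(\delta^2)-h(0)|\le C\delta^2\log\log(1/\delta)$. By (F1), $h'(0)\le C\log\log(1/\delta)$, and (F2) gives the upper bound.

The lower bound uses the classical Hilbert matrix example. Let $m=\lfloor\log_2(1/\delta)\rfloor$ and
$$A={\rm diag}(2^{-j})_{j=1}^m\oplus{\rm diag}(-2^{-l})_{l=1}^m.$$
For $\tau$ the ReLU, $\tau_\delta(A)=(A+|A|)/2$. Choose $X$ supported in the upper right block so that $[X,A]$ has entries $1/(l-j)$ for $j\ne l$, and $0$ for $j=l$. Hilbert's inequality gives $\|[X,A]\|\le\pi$.

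For $j\ne l$, the corresponding entry of $[X,|A|]$ is
$$\frac{2^{-j}-2^{-l}}{2^{-j}+2^{-l}}\cdot\frac1{l-j}\ge\frac1{3|l-j|}.$$
Testing on constant vectors gives $\|[X,|A|]\|\ge c\log m$. Hence $\Lambda(\delta)\ge c\log m-\frac12$. Together with $\Lambda\ge1$, this proves the claim. ∎

## S2 Flat Representations

If $\mu$ has finite support, the normalised point indicators form an orthonormal basis of $L^2(\mu)$. In this basis multiplication by $f$ is $M_f$. The definition of $\|f\|_*$ therefore applies to operators on $L^2(\mu)$.

**Proof of Theorem 3.** Since $K=\sum_j2^{-j-1}\langle x,x'\rangle^j$, the elements of $\mathcal H$ are the functions $\sum_j\langle v_j,x^{\otimes j}\rangle$. The squared norm is the minimum of $\sum_j2^{j+1}\|v_j\|_2^2$ over such representations. Thus $\|1\|_{\mathcal H}\le\sqrt2$. Multiplication by $g=\langle w,\cdot\rangle\in\mathcal F_0$ replaces $v_j$ by $w\otimes v_j$, so it has norm at most $\sqrt2$ on $\mathcal H$.

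The restriction map $J:\mathcal H\to L^2(\mu)$ is onto, because $\mathcal H$ contains all polynomials. The integral operator is $T=JJ^*$. It is positive definite with trace at most $1$. Define
$$\mathsf N=-\tfrac12\log T\succeq0.$$
Then $\|e^{\mathsf N}z\|_{L^2(\mu)}$ is the least $\mathcal H$-norm of an extension of $z$. Consequently $\|e^{\mathsf N}M_ge^{-\mathsf N}\|\le\sqrt2$ for $g\in\mathcal F_0$. Taking adjoints gives the same bound with $-\mathsf N$ in place of $\mathsf N$.

The operators $e^{is\mathsf N}$ are unitary for real $s$. By the three-lines theorem, $e^{\zeta\mathsf N}M_ge^{-\zeta\mathsf N}$ therefore has norm at most $\sqrt2$ whenever $|{\rm Re}\,\zeta|\le1$. Cauchy's estimate at $\zeta=0$ gives $\|[\mathsf N,M_g]\|\le\sqrt2$, and hence $\|[\mathsf N,M_f]\|\le\sqrt2\|f\|_*$.

Since $s\le e^s/e$, we also have $\|\mathsf N1\|_{L^2(\mu)}\le\sqrt2/e$. Now $\mathsf Nf=[\mathsf N,M_f]1+M_f\mathsf N1$, so
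$$\|\mathsf Nf\|_{L^2(\mu)}\le\sqrt2\,(1+1/e)\|f\|_*\le2\|f\|_*.$$
This is (a).

For (b), project $f$ onto the spectral subspace $\mathsf N\le t$. The $L^2(\mu)$ error is at most $2\|f\|_*/t$, and the projection has an extension in
$$\mathcal B=\{p:\|p\|_{\mathcal H}\le e^t\|f\|_\infty\}.$$
Fix a finite set $S\subset\mathbb X$. The quantity $\int(f-p)^2d\mu$ is convex in $p|_S$ and linear in the probability measure $\mu$ on $S$. Both range over compact convex sets. The minimax theorem gives one $p\in\mathcal B$ with error at most $2\|f\|_*/t$ at every point of $S$.

As $S$ varies, the sets of such $p$ are weakly compact and have the finite intersection property. Any element of their intersection proves (b). ∎

The upper bounds of Corollary 4 follow. For the first, use Lemma 2(c) with $\delta=\epsilon/4d$ and take $t=4\Lambda(\delta)^d/\epsilon$. For the second, use $\|f\|_*\le1$ and take $t=2/\epsilon$.

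**Proof of Theorem 5(a).** Let $\mu$ be a finitely supported probability measure, and let $\mathcal P_j\subset L^2(\mu)$ be the polynomials of degree at most $j$. Let $\mathsf N$ vanish on constants and act as multiplication by $j$ on $\mathcal P_j\ominus\mathcal P_{j-1}$.

For $\ell\in\mathcal F_0$, the self-adjoint contraction $M_\ell$ maps $\mathcal P_j$ into $\mathcal P_{j+1}$. It is therefore block tridiagonal: $M_\ell=B_{-1}+B_0+B_1$ with $[\mathsf N,B_m]=mB_m$. The operators
$$B(s)=e^{is\mathsf N}M_\ell e^{-is\mathsf N}=\sum_me^{ims}B_m$$
are contractions. Hence so is $[\mathsf N,M_\ell]=(B(\pi/2)-B(-\pi/2))/(2i)$.

Since $\mathsf N1=0$, it follows that $\|\mathsf Ng\|_{L^2(\mu)}\le\kappa$. Thus $g$ is within $\kappa/(n+1)$ of $\mathcal P_n$ in $L^2(\mu)$.

By Hahn–Banach and Carathéodory, the uniform distance from $g$ to the polynomials of degree at most $n$, if positive, equals $\int g\,d\nu$ for a finitely supported signed measure $\nu$ of total variation $1$ that annihilates them. Take $\mu=|\nu|$ and apply Cauchy–Schwarz. ∎

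**Proof of Theorem 5(b).** Fix $0<\eta\le1$ and a threshold $y\in[-1,1]$. Put $\eta_l=2^l\eta$ for $0\le l\le L$, where $L$ is maximal with $\eta_L\le2$. By Lemma 2(a), the function
$$\tfrac12+\tfrac25\tanh\big(4(g-y)/\eta_l-2\big)$$
has seminorm at most $2\kappa/\eta_l$. Approximate it within $1/10$ using part (a). The resulting polynomial has degree at most $C\kappa/\eta_l$ and takes values in $[0,1]$ on $\mathbb X$. It is at most $1/4$ where $g\le y$, and at least $3/4$ where $g\ge y+\eta_l$.

Compose it with the polynomial giving the probability of a majority in $O(l+1)$ independent trials. We obtain a $[0,1]$-valued polynomial $a_l$ with
$$a_l\le4^{-l}\ \text{ where }g\le y,\qquad a_l\ge1-4^{-l}\ \text{ where }g\ge y+\eta_l.$$
Construct $b_l$ in the same way from $-g$ and $-y$. Define
$$s_{-1}=0,\qquad s_l=a_l+(1-a_l)(1-b_l)s_{l-1}.$$
These polynomials take values in $[0,1]$, and $\deg s_L\le C\sum_l(l+1)\kappa/\eta_l\le C\kappa/\eta$.

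Where $g\ge y+\eta_l$, we have $s_l\ge1-4^{-l}$ and $s_j\ge s_{j-1}-4^{-j}$ for $j>l$. Where $g\le y-\eta_l$, we have $s_l\le2\cdot4^{-l}$ and $s_j\le s_{j-1}+4^{-j}$ for $j>l$. Taking the largest applicable $l$ gives
$$|s_L-\mathbf 1\{g>y\}|\le\min\{1,\,12\eta^2/(g-y)^2\}.\tag{2}$$

Let $y_j=-1+j\eta$ run over the grid points in $[-1,1]$. Then $\tau(g)$ is within $\eta$ of
$$\tau(-1)+\sum_j\big(\tau(y_j+\eta)-\tau(y_j)\big)\mathbf 1\{g>y_j\}.$$
Each coefficient in the sum has modulus at most $\eta$, and the bounds (2) sum to at most $C$ over the grid. Replacing the indicators by their polynomials therefore gives total error at most $C\eta$. Take $\eta=c\epsilon$. ∎

**Upper bound in Theorem 6.** Each $f\in\mathcal F_d$ is an absolutely convex combination of functions $\tau\circ g$ with $g\in\mathcal F_{d-1}$. Apply Lemma 2(c) to each $g$ with $\delta=\epsilon/4d$, and then Theorem 5(b) with accuracy $\epsilon/2$. This gives a polynomial $p$ within $\epsilon$ of $f$, of degree at most
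$$n=\lceil C\Lambda(\epsilon/4d)^{d-1}/\epsilon\rceil.$$

Expand $p$ in products of Chebyshev polynomials. There are at most $(D+1)^n$ terms. Since $\|p\|_\infty\le2$, each coefficient has modulus at most $2^{n+1}$. The monomial coefficients of each product have absolute sum at most $3^n$.

For the kernel $1/(2-\langle x,x'\rangle/D)$, whose diagonal is at most $1$, a monomial of degree at most $n$ has norm at most $\sqrt2(2D)^{n/2}$. Hence $p$ has norm at most $D^{Cn}$, and
$$\log\Gamma(\mathcal F_d,\epsilon)\le C\,\Lambda(\epsilon/4d)^{d-1}\epsilon^{-1}\log D.\tag{3}$$
Finally, Lemma 1(a,b) gives $\Lambda(\epsilon/4d)\le C_d\Lambda(\epsilon)$. ∎

## S3 Lower Bounds

Write $\mathcal N_k=\mathcal F_k+\mathbb R$. This class is convex and symmetric. Directly from the definition of $\mathcal S$,
$$f\in\mathcal N_k,\ \tau\in\mathcal S,\ r>0\quad\Longrightarrow\quad r\,\tau(f/r)\in\mathcal N_{k+1}.\tag{4}$$

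Since $\sigma$ is continuous and not affine, it has a non-zero second difference. Fix $\tau^0\in\mathcal S$ with $\tau^0(1)+\tau^0(-1)\ne0$, and put
$$\chi(\xi)=\tfrac12\big(\tau^0(\xi+1)-\tau^0(\xi)\big),\qquad\gamma=|\chi(0)-\chi(-1)|\in(0,1].$$
Our last layer will be
$$F(\xi)=y\,\chi(\xi/y),\qquad y=12\epsilon/\gamma .$$
It is $1$-Lipschitz and bounded by $y/2$, and $|F(0)-F(-y)|=12\epsilon$. By (4), composition with $F$ maps $\mathcal N_k$ into $\mathcal N_{k+1}$.

**Lemma 9.** *Let $G$ be continuous on $[-\frac12,\frac12]$, with $|G(s)-as|\le a|s|/2$ for $|s|\le\rho\le\frac14$. If $a\rho\ge2y$, then every polynomial $q$ within $3\epsilon$ of $F\circ G$ on $[-\frac12,\frac12]$ has degree $n\ge\gamma^2a/(144\epsilon)$.*

*Proof.* We have $G(0)=0$ and $G(-2y/a)\le-y$. Thus $G(s_1)=-y$ for some $s_1\in[-2y/a,0]$, and $|q(0)-q(s_1)|\ge6\epsilon$.

Also $|q|\le y/2+3\epsilon\le y$. Bernstein's inequality gives $|q'|\le3ny$ on $[-\frac14,\frac14]$. Hence $6\epsilon\le6ny^2/a$, as required. ∎

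**Lower bound in Corollary 4.** Take an $\epsilon$-flat form of $\mathcal F_1$ with cost $\Gamma$. For $w\in\{\pm D^{-1/2}\}^D$, let $v_w$ represent $F(\langle w,\cdot\rangle)-F(0)$. For $z\in\{\pm1\}^D$ put
$$q(z)=\mathbb E_w\langle v_w,\varphi(w\odot z)\rangle,$$
where $w$ is uniform and $\odot$ is the entrywise product. Then $q(z)+F(0)$ is within $\epsilon$ of $F(D^{-1}\sum_iz_i)$.

The Fourier–Walsh coefficients satisfy $\hat q(S)=\langle\hat v(S),\hat\varphi(S)\rangle$. Cauchy–Schwarz and Parseval give $\sum_S|\hat q(S)|\le\Gamma$.

Average over independent $z_i$ of mean $s$. Since $D^{-1/2}\le\epsilon$, the polynomial $F(0)+\sum_S\hat q(S)s^{|S|}$ is within $2\epsilon$ of $F(s)$. Truncating it at degree $n$ changes it by at most $2^{-n}\Gamma$ on $[-\frac12,\frac12]$.

By Lemma 9 with $G(s)=s$, we must have $2^{-n}\Gamma>\epsilon$ for every integer $0\le n<\gamma^2/(144\epsilon)$. For small $\epsilon$ this gives $\log\Gamma\ge c_\sigma/\epsilon$. ∎

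From now on the domain is a cube. The next lemma is the main step.

**Lemma 10 (amplification).** *Let $0<\delta\le1$, $0<\beta\le\frac12$ and $k\ge0$. There are a continuous function $G$ on $[-\frac12,\frac12]$ and numbers*
$$a\ge\big((1-\beta)\Lambda(\delta)\big)^k,\qquad\rho=\tfrac14(c\beta^2\delta^6)^k,$$
*such that $|G(s)-as|\le a|s|/2$ for $|s|\le\rho$. Moreover, for every integer $R\ge1$ there are $f\in\mathcal N_k$ in $R^{k+1}$ variables and distributions $P_s$ on $\{\pm1\}^{R^{k+1}}$, for $|s|\le\frac12$, such that:*

(i) *for every polynomial $p$, the function $s\mapsto\mathbb E_{P_s}p$ is a polynomial of degree at most $\deg p$;*

(ii) *$\mathbb E_{P_s}|f-G(s)|\le(k+1)/\sqrt R$.*

*Proof.* Put $\eta=(c_0\beta\delta^2)^2$, where $c_0$ is a small absolute constant. We prove the lemma by induction, with three additional properties:

- $G$ and $P_s$ are defined, and (i) and (ii) hold, for $|s|\le\frac12+2\rho$;
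- the values of $G$ lie in an interval of length $2$;
- $|G(s)-as|\le\eta a|s|$ for $|s|\le\rho$.

For $k=0$ take $G(s)=s$ and $a=1$. Let $f$ be the average of $R$ coordinates, and let these be independent signs of mean $s$ under $P_s$.

*The next layer.* Suppose the claim holds for $k$. By (F2), choose $\tau,A,V,\psi$ with $h'(0)\ge(1-\beta/2)\Lambda(\delta)$. Put $r=\rho/3$. Let $\xi$ and $\zeta$ be independent with densities $\theta_\delta$ and $\theta_{\sqrt\eta}$, and set
$$B=r(A+\zeta V+\xi I),\qquad\tilde\tau(z)=ar\,\tau(z/(ar)).$$
Then $\|B\|\le\rho$. For $|s|\le\frac12+\rho$, define a probability measure $\nu_s$ by
$$\int u\,d\nu_s=\mathbb E\langle\psi,u(B+sV)\psi\rangle\qquad(u\text{ continuous}).$$
It is supported in the domain of $G$. Its $j$th moment $\mathbb E\langle\psi,(B+sV)^j\psi\rangle$ is a polynomial in $s$ of degree at most $j$.

With $z_0=\int\tilde\tau\circ G\,d\nu_0$, define
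$$G^+(s)=\int\tilde\tau\circ G\,d\nu_s-z_0,\qquad f^+(x^{(1)},\dots,x^{(R)})=\frac1R\sum_{l=1}^R\tilde\tau(f(x^{(l)}))-z_0.$$
The function $G^+$ is continuous, with values in an interval of length $2$. By (4), $f^+\in\mathcal N_{k+1}$. Under $P_s^+$, generate the blocks independently by drawing $t_l\sim\nu_s$ and then $x^{(l)}\sim P_{t_l}$.

*Properties (i) and (ii).* The expectation of a monomial factorises over the blocks. In each block, conditioning on $t_l$ gives a polynomial in $t_l$ of no larger degree. Integration against $\nu_s$ does not increase the degree either. This proves (i).

Replacing each $f(x^{(l)})$ by $G(t_l)$ changes $f^+$ by at most $(k+1)/\sqrt R$ in expected absolute value. The independent variables $\tilde\tau(G(t_l))$ have variance at most $1$, so replacing their average by its mean adds at most $1/\sqrt R$. This proves (ii).

*The new slope.* Put $u(z)=\tau(G(rz)/(ar))$. For $|z|\le3$, the induction hypothesis gives $|u(z)-\tau(z)|\le3\eta$. Hence
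$$\Phi(t)=\mathbb E\langle\psi,u(A+tV+\xi I)\psi\rangle$$
satisfies $|\Phi-h|\le3\eta$ on $[-1,1]$. Let $\Psi=\Phi*\theta_{\sqrt\eta}$ on $[-\frac12,\frac12]$. By construction,
$$G^+(s)=ar\big(\Psi(s/r)-\Psi(0)\big)\qquad(|s|\le r/2).$$

Write $\Psi=h*\theta_{\sqrt\eta}+(\Phi-h)*\theta_{\sqrt\eta}$. Apply (F1) to the first term, and differentiate the smoothing density in the second. For small $c_0$ this gives
$$|\Psi'(0)-h'(0)|\le C\delta^{-2}\sqrt\eta+C\sqrt\eta\le\beta/2,\qquad|\Psi''|\le C\delta^{-2}.$$
Since $\Lambda(\delta)\ge1$, the slope $a^+=a\Psi'(0)$ satisfies $a^+\ge(1-\beta)\Lambda(\delta)a\ge a/2$. Taylor's formula now gives
$$|G^+(s)-a^+s|\le Ca\delta^{-2}s^2/r\le\eta a^+|s|$$
for $|s|\le\rho^+=c\beta^2\delta^6\rho$. We take $c$ small enough that $\rho^+\le r/2$. Then $\frac12+2\rho^+\le\frac12+\rho$, so the domain condition is also preserved. ∎

It remains to pass from polynomials to arbitrary feature maps. The following lemma is a form of Sherstov's pattern matrix method.

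**Lemma 11.** *Let $f\in\mathcal F_d$ have $m$ variables. Suppose that no polynomial of degree less than $n$, where $n\ge1$ is an integer, is within $2\epsilon$ of $f$ on $\{\pm1\}^m$. Then in dimension $D\ge(2m)^6$ we have $\Gamma(\mathcal F_d,\epsilon)\ge\frac\epsilon2D^{n/4}$.*

*Proof.* Divide the coordinates into $m$ blocks of size $b=\lfloor D/m\rfloor$, and set any remaining coordinates to zero. For $i\in\{1,\dots,b\}^m$ and $e\in\{\pm1\}^m$, the function
$$x\mapsto f(e_1x_{1,i_1},\dots,e_mx_{m,i_m})$$
belongs to $\mathcal F_d$. Let $v_{i,e}$ represent it in an $\epsilon$-flat form of cost $\Gamma$.

For $z\in\{\pm1\}^m$, draw $i$ and $x\in\{\pm1\}^{mb}$ uniformly and independently, and set $e_l=z_lx_{l,i_l}$. Then
$$q(z)=\mathbb E\langle v_{i,e},\varphi(x)\rangle$$
is within $\epsilon$ of $f(z)$.

If $z$ is also uniform, then $i,e,x$ are independent and uniform, with $z_l=e_lx_{l,i_l}$. Writing $S_i=\{(l,i_l):l\in S\}$ and averaging over $x$ first, we get
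$$\hat q(S)=\mathbb E_{i,e}\Big[\langle v_{i,e},\hat\varphi(S_i)\rangle\prod_{l\in S}e_l\Big].$$
The set $S_i$ is uniform over $b^{|S|}$ distinct sets. Cauchy–Schwarz and Parseval therefore give $|\hat q(S)|\le\Gamma b^{-|S|/2}$.

Our assumption on $D$ implies $m/\sqrt b\le D^{-1/4}\le\frac12$. Deleting all terms of degree at least $n$ changes $q$ by at most
$$\Gamma\sum_{j\ge n}(m/\sqrt b)^j\le2\Gamma D^{-n/4}.$$
By hypothesis this must exceed $\epsilon$. ∎

**Lower bound in Theorem 6.** Apply Lemma 10 with $k=d-1$ and $R=\lceil(d/\epsilon)^2\rceil$. Suppose that
$$\epsilon\le c_\sigma(c\beta^2\delta^6)^{d-1}.\tag{5}$$
Since $a\ge2^{-(d-1)}$, this ensures $a\rho\ge2y$ when the constants are small enough.

The network $F\circ f$ belongs to $\mathcal N_d$ and has $m=R^d$ variables. Suppose a polynomial $p$ is within $2\epsilon$ of it on $\{\pm1\}^m$. By (i) and (ii), $\mathbb E_{P_s}p$ is a polynomial of degree at most $\deg p$ within $3\epsilon$ of $F(G(s))$. By Lemma 9, the least such degree $n$ satisfies $n\ge\gamma^2a/(144\epsilon)$. In particular, $n\ge1$.

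Subtract a constant to obtain a member of $\mathcal F_d$. Since $2m\le(2d/\epsilon)^{2d}$, Lemma 11 applies when $D\ge(2d/\epsilon)^{12d}$. In that range $\epsilon/2\ge D^{-1/12}$, so $\Gamma(\mathcal F_d,\epsilon)\ge D^{n/6}$. We have proved, under (5), that
$$\log\Gamma(\mathcal F_d,\epsilon)\ge c_\sigma\big((1-\beta)\Lambda(\delta)\big)^{d-1}\epsilon^{-1}\log D.\tag{6}$$

Now take $\beta=\frac12$ and $\delta=\epsilon^{1/(12d)}$. Since $\delta^{6(d-1)}\ge\sqrt\epsilon$, condition (5) holds for $\epsilon\le c_{\sigma,d}$. Repeated use of Lemma 1(b) gives $\Lambda(\epsilon)\le C_d\Lambda(\delta)$. This proves the lower bound, and Lemma 1(c) gives the statement for the ReLU. ∎

**Proof of Theorem 7.**

(a) The upper bound follows from (3) and $\Lambda\le\|\sigma\|_{\rm OL}$. For the lower bound, use Lemma 1(a) to choose $\beta$ and $\delta$, depending on $\sigma$ and $d$, with
$$\big((1-\beta)\Lambda(\delta)\big)^{d-1}\ge\tfrac12\|\sigma\|_{\rm OL}^{d-1}.$$
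Then apply (6).

(b) Every $f\in\mathcal F_\infty$ has $\|f\|_*\le1$. Theorem 5(a) gives degree at most $1/\epsilon$, and the coefficient estimate preceding (3) gives the upper bound. The lower bound is (6) with $d=1$.

(c) By Lemma 1(a), fix $\beta$ and $\delta$, depending only on $\sigma$, such that $\lambda=(1-\beta)\Lambda(\delta)>1$. The largest $d$ satisfying (5) has $d\asymp_\sigma\log(1/\epsilon)$. Thus $\lambda^{d-1}\ge\epsilon^{-c_\sigma}$ for small $\epsilon$. Substituting in (6), and decreasing $c_\sigma$ to absorb the leading constant, completes the proof. ∎
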